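# THE AFFINE COST OF MÖBIUS MEMORY

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A Möbius memory updates a $V\times K$ state by linear-fractional writes. It is known that $4VK$ such writes cannot all become affine in a continuous injective encoding of dimension $VK$. We determine what happens in larger dimensions. Without decay, $\max(V,K)$ writes obstruct every dimension below an exact threshold, which is $\binom{V+K+1}{2}-1$ outside a few thin or small shapes. With decay, two updates obstruct every bounded injective encoding of every finite dimension, continuous or not. For the full family of decaying updates, the smallest error over normalized encodings of dimension $m$ is $\exp(-\Theta(m^{1/(V+K-1)}))$. The same rate is optimal for affine recurrences that track the memory over sequences of any length.

## 1 INTRODUCTION

An affine recurrence can imitate a nonlinear one by storing additional functions of the state. The advantage of a nonlinear write therefore depends on how many additional coordinates the imitation needs. Anonymous (2026) introduced a matrix memory with Möbius writes and proved, in their Proposition 1, that a change of coordinates is not enough. For $V\ge2$, a set of $4VK$ writes leaves a positive gap from affine maps in every continuous injective encoding into $\mathbb R^{VK}$. That result does not exclude an encoding with one extra coordinate. Its gap has no quantitative bound, and it extends to decaying writes only for a decay that is slight relative to the encoding.

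We remove these three restrictions. For pure writes we find the exact dimension at which the gap closes (Proposition 1). At the head size $V=K=64$ used in that paper, the obstruction extends from dimension 4,096 to dimension 8,254, and the number of writes falls from 16,384 to 64. The dimension is optimal, and no smaller set of writes obstructs it.

Decay removes the threshold. For any two distinct decay rates, two updates along a single value and key pair have no common affine form in any bounded injective encoding of finite dimension (Proposition 2). Three updates suffice at any single rate.

The remaining question is how quickly the gap can shrink. We prove matching upper and lower rates over all normalized encodings (Proposition 3). For fixed $V$ and $K$, accuracy $\varepsilon$ costs $\Theta(\log^{V+K-1}(1/\varepsilon))$ affine coordinates. Storing all Taylor monomials of the state gives the exponent $VK$ instead.

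## 2 What an encoding must reproduce

Put $N=V+K$ and $n=VK$. Matrices carry the spectral norm. Let $\mathbb B=\{X\in\mathbb R^{V\times K}:\|X\|<1\}$, and let $\mathbb B_r$ be the closed ball of radius $r$. An $N\times N$ block matrix acts by
$$M\cdot X=(M_{11}X+M_{12})(M_{21}X+M_{22})^{-1}.$$
For a unit value $u$ and a unit key $k$, the *pure write* of strength $t$ is
$$g=\exp(tB(u,k)),\qquad B(u,k)=\begin{pmatrix}0&uk^\top\\ku^\top&0\end{pmatrix}.$$
Coordinate writes use the generators $B_{ia}=B(e_i,f_a)$ formed from standard basis vectors. A *step* is a map $s(X)=g\cdot(XA)$ with $\|A\|\le1$. It has *decay* $\rho$ if $A=\rho I$. These are the updates of Anonymous (2026) after curvature is normalized to one.

For an encoding $F:\mathbb B\to\mathbb R^m$ and a set $\mathcal S$ of steps, the gap is
$$\delta_r(F;\mathcal S)=\inf_{\{\Psi_s\}}\ \sup_{s\in\mathcal S}\ \sup_{X\in\mathbb B_r}\|\Psi_s(F(X))-F(s(X))\|_2, \tag{1}$$
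with one affine map $\Psi_s$ of $\mathbb R^m$ per step. This is their definition with $m$ left free. A finite-dimensional function space is closed under pointwise limits, so a zero gap gives affine maps with $F\circ s=\Psi_s\circ F$ on $\mathbb B_r$.

## 3 The affine dimension of pure writes

**The threshold.** For $N\ge3$, define
$$m_*=\begin{cases}N,&\min(V,K)=1,\\ \binom N2,&\min(V,K)=2,\\ 10,&V=K=3,\\ \binom{N+1}2-1,&\text{otherwise.}\end{cases}\tag{2}$$
We always have $m_*>VK$, and $m_*>2VK$ in the last case.

**Proposition 1** (Exact threshold). *Let $N\ge3$ and $0<r<1$.*

*(i) There is a set $\mathcal S$ of $\max(V,K)$ pure writes such that $\delta_r(F;\mathcal S)>0$ for every $m<m_*$ and every continuous injective $F:\mathbb B\to\mathbb R^m$. A set of $N-1$ coordinate writes has the same property. Unless $V=K=2$, it suffices that $F$ be continuous and nonconstant on $\mathbb B_{r/2}$.*

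*(ii) One continuous injective encoding into $\mathbb R^{m_*}$ makes every pure write linear on $\mathbb B$.*

*(iii) In the last case of (2), every set of fewer than $\max(V,K)$ pure writes is linear in some continuous injective encoding into $\mathbb R^{m_*-1}$.*

The proof is in Appendix A. When $m>VK$, the image of $F$ is not open, and its span can change as the domain shrinks. We first find two radii between which the span is constant. Iterated commutators then approximate every small element of $SO_0(V,K)$ by words whose trajectories stay inside the larger ball. This produces a representation of $\mathfrak{so}(V,K)$ in which every encoded state is fixed by its isotropy algebra. Highest-weight theory bounds the dimension of such a representation.

**Frames are not encodings.** The homogeneous frame of Anonymous (2026) has $NK$ coordinates, which can be fewer than $m_*$. Two histories that end in the same state can give different frames, so a frame is not a function of $X$.

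## 4 What decay changes

**One direction pair suffices.** Pure writes along a fixed pair $(u,k)$ become translations in common coordinates (Anonymous, 2026, Appendix B.2). With decay, that pair alone defeats every finite dimension. Let $s_{\rho,\tau}$ be the step along $(u,k)$ with decay $\rho$ and strength $\operatorname{atanh}\tau$.

**Proposition 2** (Obstruction in every dimension). *Let $V,K\ge1$ and $0<r<1$. Let $\mathcal S$ be either*

*(a) $\{s_{\rho_1,\tau_1},s_{\rho_2,\tau_2}\}$, where $\rho_1\ne\rho_2$ lie in $(0,1)$, $0<x_*<r$, and $\tau_i=(1-\rho_i)x_*/(1-\rho_ix_*^2)$; or*

*(b) $\{s_{\rho,0},s_{\rho,\tau},s_{\rho,-\rho\tau}\}$, where $0<\rho<1$ and $0<\tau<r$.*

*Then $\delta_r(F;\mathcal S)>0$ for every finite $m$ and every injective $F:\mathbb B\to\mathbb R^m$ that is bounded on $\mathbb B_r$. Each single step $s_{\rho,\tau}$ is linear in a continuous injective encoding of dimension $VK$.*

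Every continuous injective encoding is covered, including in the scalar case $V=K=1$. The proof finds two contractions that share an attracting fixed point and do not commute (Appendix B). They generate a solvable group of germs. A commutator in this group must act unipotently on the encoding, and boundedness then forces two distinct states to have the same code.

## 5 From exact to approximate simulation

**Two errors.** Rescaling $F$ rescales (1), so a uniform bound needs a normalization. Fix $\Lambda\ge1$. Let $\delta_m(\mathcal S)$ be the infimum of the error in (1) over all $\Lambda$-Lipschitz affine maps $\Psi_s$ and all $F:\mathbb B\to\mathbb R^m$ with
$$\|X-X'\|\le\|F(X)-F(X')\|_2\le\Lambda\|X-X'\|\qquad(X,X'\in\mathbb B_r).\tag{3}$$
The state may be a nonlinear function of its code.

The second error allows the affine state to depend on the whole history and requires an affine read $R$. With no bound on any coefficient, put
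$$\varepsilon_m(\mathcal S)=\inf_{z_0\in\mathbb R^m,\,\{\Psi_s\},\,R}\ \sup_{L\ge0}\ \sup_{s_1,\dots,s_L\in\mathcal S}\big\|R(\Psi_{s_L}\cdots\Psi_{s_1}z_0)-s_L\cdots s_1(0)\big\|.$$

**Proposition 3** (Optimal rate). *Fix $V,K\ge1$, $0<\rho,r<1$, $t_0>0$ and $\Lambda\ge\Lambda_0(V,K,\rho)$. Suppose that every step in $\mathcal S$ has $\|A\|\le\rho$, and that $\mathcal S$ contains all coordinate writes with decay $\rho$ and strength $|t|\le t_0$. There are $c,C>0$, depending only on the fixed parameters, such that for all large $m$,*
$$\exp\big(-Cm^{1/(V+K-1)}\big)\ \le\ \delta_m(\mathcal S),\ \varepsilon_m(\mathcal S)\ \le\ \exp\big(-cm^{1/(V+K-1)}\big).$$

The upper bound allows writes of any strength and any gate with $\|A\|\le\rho$. The lower bound needs only arbitrarily weak coordinate writes.

**Where the exponent comes from.** Up to constants and linear factors, fractional maps have the form
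$$\mathcal K(X,Y)=X(I+Y^\top X)^{-1}.$$
Their Taylor terms up to degree $d$ span only $O(d^{N-1})$ dimensions, although all polynomials of that degree span $\Theta(d^{VK})$. Composing with a step and truncating preserves the smaller space, which gives the upper bound. Rank-one choices of $X$ and $Y$ show that the count cannot be lowered. To reach an arbitrary encoding, we smooth it by averaging over writes and then differentiate it by repeated decay. This recovers $\mathcal K$ approximately from the span of its coordinates (Appendix C).

## 6 Related work

The closest result is Proposition 1 of Anonymous (2026). We take from its proof the plan of passing from a zero gap to a Lie algebra action and applying complete reducibility. Scalar Möbius recurrences also underlie the Riccati state space models of Farsang et al. (2026).

The number $\binom{N+1}2-1$ is the least dimension of an equivariant embedding of a real Grassmannian (Lim & Ye, 2024; Wang & Yin, 2026; Wang et al., 2026). The last of these papers also treats indefinite Grassmannians. We do not claim that number or the classical embeddings in Proposition 1(ii) as new. Those results assume equivariance under a whole Lie group. Proposition 1 derives the bound from finitely many writes on a small ball and identifies how many writes are needed.

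Linearizing embeddings of single flows are studied by Kvalheim & Arathoon (2023) and Liu et al. (2023). For control systems, Katayama & Susuki (2026) show that a smooth bilinear embedding requires a finite-dimensional Lie algebra. That test does not detect Proposition 2, whose steps all lie in $PGL_N(\mathbb R)$. Truncated polynomial lifts go back to Carleman (1932), and general bounds for holomorphic contractions in dimension $n$ have the form $\exp(-cm^{1/n})$ (Bandtlow & Jenkinson, 2008). For Möbius steps, Proposition 3 replaces $n$ by $V+K-1$ and proves a converse for arbitrary normalized encodings. Its rank argument is an approximate form of the Hankel criterion (Fliess, 1974).

## 7 Discussion

**How large are the constants?** Proposition 3 fixes $V$ and $K$ and lets the error tend to zero. It does not determine the affine width needed at moderate accuracy for a large head, and it makes no claim about what training finds.

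**What is the rate for a finite alphabet?** Proposition 2 excludes exact encodings with two steps, whereas the lower bound in Proposition 3 uses a continuum of strengths. The optimal rate for a given finite set of steps remains open.

# A Pure writes

Transposition exchanges values and keys, so assume $V\ge K$. The group $G=SO_0(V,K)$ acts transitively on $\mathbb B$. The stabilizer of zero is $G\cap O(N)=SO(V)\times SO(K)$. Write $\mathfrak g$ and $\mathfrak k$ for the Lie algebras of these two groups. For $N\ge3$, the real algebra $\mathfrak g$ is simple, except that $\mathfrak{so}(2,2)=\mathfrak{sl}_2(\mathbb R)\oplus\mathfrak{sl}_2(\mathbb R)$.

Put $|g|=\log\|g\|$. The Cartan decomposition gives $|g|=|g^{-1}|=\operatorname{atanh}\|g\cdot0\|$. Hence $|\cdot|$ is subadditive, and the balls $U_R=\{X:\|X\|<\tanh R\}$ satisfy $gU_R\subset U_{R+|g|}$.

## A.1 Choice of writes

We use generators $B_i=B(u_i,k_i)$ such that
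$$\text{the }B_i\text{ generate }\mathfrak g,\qquad |u_1^\top u_2|\ne|k_1^\top k_2|.\tag{4}$$

The first choice consists of the $N-1$ coordinate generators
$$B_{11};\qquad B_{1i},\ B_{ii}\quad(2\le i\le K);\qquad B_{i1}\quad(K<i\le V).$$
They are the edges of a spanning tree on the $N$ basis vectors. The bracket of the elementary generators for pairs $xy$ and $yz$ is, up to sign, the generator for $xz$. Thus they generate $\mathfrak g$.

The second choice consists of the $V$ generators
$$B_{11};\qquad (B_{1i}+B_{ii})/\sqrt2\quad(2\le i\le K);\qquad (B_{11}+B_{i1})/\sqrt2\quad(K<i\le V).$$
For $i\ge2$ the value is $(e_1+e_i)/\sqrt2$, and the key is $f_i$ or $f_1$. Since $(\operatorname{ad}B_{11})^2(B_{1i}+B_{ii})=B_{1i}$, these generate the first choice. In both lists, the first two members satisfy the inequality in (4).

## A.2 Density without leaving a small ball

Let $s_i=\exp(tB_i)$. The *excursion* of a word $a_L\cdots a_1$ in the letters $s_i^{\pm1}$ is $\max_j|a_j\cdots a_1|$. Let $\ell(g)$ be the infimum of all $b$ such that $g$ is a limit of words of excursion at most $b$. The function $\ell$ is lower semicontinuous, and $|g|\le\ell(g)$. A suffix of $w^{-1}$ is a suffix of $w$ multiplied by $w^{-1}$. Concatenating words therefore gives
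$$\ell(g_1^{\pm1}\cdots g_p^{\pm1})\le\max_i\ell(g_i)+\sum_i|g_i|.\tag{5}$$

**Lemma 4.** *Assume (4). There is $C$ such that, for all small $t>0$ outside a countable set, $\ell\le Ct$ on a neighborhood of the identity in $G$.*

Density of groups generated near the identity is classical (see Breuillard & Gelander, 2003). We also need to control excursions, for which we use iterated commutators in the manner of Ghys (1993).

*Proof.* **Freeness.** The eigenvalues $\pm1$ of $B_i$ are simple, with eigenvectors $v_i^\pm=(u_i,\pm k_i)/\sqrt2$. All other eigenvalues vanish. By (4), neither $v_1^\pm$ is orthogonal to either $v_2^\pm$. Consider a nonempty reduced word $s_{i_1}^{a_1}\cdots s_{i_p}^{a_p}$ in $s_1,s_2$. After division by $\exp(t\sum|a_j|)$, it converges as $t\to\infty$ to a nonzero product of rank-one projections. It is therefore a nonconstant analytic function of $t$. Outside a countable set of $t$, no such word equals $\pm I$.

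For $V=K=2$ we need the same conclusion in each factor $PSL_2(\mathbb R)$. If $u,k$ have angles $\alpha,\beta$, then $2uk^\top$ is a rotation matrix with angle $\alpha-\beta$ plus a reflection matrix whose first column has angle $\alpha+\beta$. These summands give the components of $B(u,k)$ in the two ideals. By (4), the components of $B_1,B_2$ in either ideal are linearly independent symmetric traceless $2\times2$ matrices. No eigenvector of one is orthogonal to an eigenvector of the other, so the same argument applies.

**Small elements.** Put $c_1=s_1$, $c_2=s_2$ and $c_{j+1}=[c_j,c_{j-1}]$. Two noncommuting elements of a free group freely generate a subgroup. By induction, consecutive $c_j$ do not commute, so $c_j\ne I$. For $\|a-I\|,\|b-I\|\le1/2$ we have
$$\|[a,b]-I\|\le8\|a-I\|\|b-I\|.$$
For $t\le1/64$, induction gives $|c_j|\le\|c_j-I\|\le8t\,2^{-j}$. Then (5) gives $\ell(c_j)\le t+4\sum_i|c_i|\le33t$.

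**An ideal.** Write $c_j=\exp Z_j$ with $Z_j\to0$, and pass to a subsequence with $Z_j/\|Z_j\|\to Z$. The powers $c_j^{\lfloor\theta/\|Z_j\|\rfloor}$ converge to $e^{\theta Z}$. By (5) and semicontinuity, $\ell(e^{\theta Z})\le33t+|\theta|$.

Let $\mathfrak h$ be the span of $\operatorname{Ad}(w)Z$ over words of length at most $\dim\mathfrak g$. The spans for increasing lengths have stabilized by then, so $\mathfrak h$ is invariant under each $\operatorname{Ad}(s_i)$. The operator $\operatorname{ad}B_i$ is diagonalizable with real spectrum, hence a polynomial in $\operatorname{Ad}(s_i)$. Thus $\mathfrak h$ is a nonzero ideal.

Choose a basis $Y_1,\dots,Y_p$ of $\mathfrak h$ among these conjugates. For small $\theta_i$, the products $\prod_i e^{\theta_iY_i}$ have $\ell=O(t)$ by (5). They cover a neighborhood of $I$ in the subgroup with Lie algebra $\mathfrak h$. This proves the lemma if $\mathfrak h=\mathfrak g$.

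Otherwise $V=K=2$ and $\mathfrak h$ is one factor. Split $c_j=c_j'c_j''$ into its two factors near $I$, with $c_j'\in\exp\mathfrak h$. Then $c_j''\to I$ and $\ell(c_j'')=O(t)$. Freeness in the second factor gives $c_j''\ne I$. The argument applied to $c_j''$ supplies the second ideal, and (5) combines the two. □

## A.3 Representations with an isotropy-fixed vector

**Lemma 5.** *In a real representation of $\mathfrak g$ of dimension less than $m_*$, every vector annihilated by $\mathfrak k$ is annihilated by $\mathfrak g$ if $(V,K)\ne(2,2)$. If $V=K=2$, it is annihilated by one of the two simple ideals.*

*Proof.* Complexify and decompose into irreducible summands. We use the Cartan–Helgason theorem (Helgason, 1984, Chapter V, Theorem 4.1). For this pair, it says that an irreducible representation has a nonzero $\mathfrak k$-fixed vector exactly when its highest weight is $\lambda=(\lambda_1,\dots,\lambda_K,0,\dots,0)$, with $\lambda_1,\dots,\lambda_K$ integers of equal parity.

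When $V=K$, changing the sign of $\lambda_K$ preserves dimension, so take $\lambda_K\ge0$. Weyl's dimension formula gives $\dim\lambda\ge\dim\mu$ whenever $\mu$ and $\lambda-\mu$ are dominant. Put $q_N=\binom{N+1}2-1\ge m_*$. Suppose that $\lambda\ne0$ and $(V,K)\ne(2,2)$.

If $\lambda_K\ge1$, compare with $(1^K)$. Its dimension is $\binom NK$ for $V>K$ and $\frac12\binom NK$ for $V=K$. This equals $m_*$ in the first three cases of (2). In the last case, use $\binom N3\ge q_N$ for $N\ge7$, or $\frac12\binom N4\ge q_N$ for $N\ge8$.

If $\lambda_K=0$, there are $j<K$ nonzero entries, all even.

- For $j=1$, compare with $(2)$, of dimension $q_N$.
- For $j=2$, we have $N\ge6$. Compare with $(2,2)$, of dimension $N(N+1)(N+2)(N-3)/12\ge q_N$.
- For $j\ge3$, we have $N\ge8$. Compare with $(1^j)$, of dimension $\binom Nj\ge\binom N3\ge q_N$.

Thus the vector has nonzero components only in trivial summands.

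For $V=K=2$, the summands with a fixed vector are tensor products of odd-dimensional representations of the two ideals. In total dimension at most five, at most one such summand is nontrivial, and one of its tensor factors has dimension one. □

## A.4 Proof of Proposition 1

**The obstruction.** Set $R_0=\operatorname{atanh}r$ and $\epsilon=R_0/(2m_*)$. Take either family from A.1, with $t$ as in Lemma 4 and $\max(1,C)t<\epsilon/2$. This choice does not involve $F$.

Suppose a continuous $F$ with $m<m_*$ has zero gap, and put $\widehat F=(F,1)$. There are linear maps $T_i$ with $\widehat F(s_i\cdot X)=T_i\widehat F(X)$ on $\mathbb B_r$. The $m_*+1$ nested spaces
$$\operatorname{span}\widehat F(U_{R_0/2+j\epsilon}),\qquad 0\le j\le m_*,$$
have dimensions between $1$ and $m_*$. Two consecutive ones coincide, say
$$W=\operatorname{span}\widehat F(U_R)=\operatorname{span}\widehat F(U_{R+\epsilon}).$$
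Since $s_i^{\pm1}U_R\subset U_{R+\epsilon}$, we have both $T_iW\subset W$ and $T_iW\supset W$. Hence each $T_i$ is invertible on $W$.

For a word $w$ of excursion at most $\epsilon/2$, trajectories from $U_{R+\epsilon/2}$ stay in $U_{R+\epsilon}$. The corresponding product $T_w$ of the $T_i^{\pm1}$ thus satisfies $\widehat F(w\cdot X)=T_w\widehat F(X)$ on $U_{R+\epsilon/2}$. Evaluate on a basis of $W$ drawn from $\widehat F(U_R)$ and pass to limits. By Lemma 4, every $g$ near $I$ has a unique $T(g)\in\operatorname{End}W$ with
$$\widehat F(g\cdot X)=T(g)\widehat F(X)\qquad(X\in U_{R+\epsilon/2}).\tag{6}$$

The same basis shows that $T$ is continuous and that $T(gh)=T(g)T(h)$ near $I$. A continuous local homomorphism of Lie groups is smooth. Hence $T(e^Z)=e^{\pi(Z)}$ for small $Z$, where $\pi$ is a representation of $\mathfrak g$. The last coordinate is invariant. By complete reducibility, $W$ is the sum of a trivial line and a representation of dimension at most $m$.

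For $X=g\cdot0\in U_R$, (6) shows that $\pi(\operatorname{Ad}(g)\mathfrak k)$ annihilates $\widehat F(X)$. If $(V,K)\ne(2,2)$, Lemma 5 applied to $\pi\circ\operatorname{Ad}(g)$ shows that all of $\pi(\mathfrak g)$ does. By (6) and transitivity, $F$ is locally constant on $U_R$. It is therefore constant on $U_R\supset\mathbb B_{r/2}$.

If $V=K=2$, one ideal annihilates $\widehat F(0)$. That ideal is not contained in $\mathfrak k$, so $F$ is constant along a nonconstant curve and is not injective. This proves (i).

**Attainment.** Write $X=g\cdot0$. The encoding $gf_1\wedge\dots\wedge gf_K$ is well defined and determines the graph of $X$. It transforms linearly in dimension $\binom NK$, which covers $K\le2$.

For $V=K=3$, use the isomorphism $G\cong SL_4(\mathbb R)/\{\pm I\}$, under which the stabilizer is $SO(4)/\{\pm I\}$. The map $h\mapsto hh^\top$ embeds the ball equivariantly in the ten-dimensional space of symmetric $4\times4$ matrices.

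In general, $P=gg^\top$ depends only on $X$, determines $X$, and transforms by congruence. With $J=\operatorname{diag}(I_V,-I_K)$, we have $PJP=J$ and $\operatorname{tr}(JP)=V-K$. Hence $P$ is determined by its class modulo the invariant line $\mathbb RJ$. This class is an encoding of dimension $\binom{N+1}2-1$, which completes (ii).

**Fewer writes.** Given fewer than $V$ writes, choose a unit $z\in\mathbb R^V$ orthogonal to their values. On $\mathbb R^N=z^\perp\oplus\mathbb Rz$, each write is $\operatorname{diag}(g',1)$ and $J=\operatorname{diag}(J',1)$. Write
$$P=\begin{pmatrix}P'&p\\p^\top&b\end{pmatrix}.$$
The pair $(P'\bmod J',\,p)$ transforms linearly and has dimension $\binom N2-1+(N-1)=m_*-1$. The relations $p^\top J'p+b^2=1$ and $b>0$ recover $b$. Then $\operatorname{tr}(J'P')=V-K-b$ recovers $P'$. The encoding is injective, proving (iii). □

# B Decaying writes

*Proof of Proposition 2.* The steps preserve the segment $X=xuk^\top$ and act on it by
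$$s_{\rho,\tau}(x)=\frac{\rho x+\tau}{1+\rho\tau x}.$$
In case (a), let $\phi_i=s_{\rho_i,\tau_i}$. Its fixed points are $x_*$ and $-1/(\rho_ix_*)$. In case (b), put $x_*=0$, $\phi_1(x)=\rho x$ and
$$\phi_2(x)=s_{\rho,-\rho\tau}(s_{\rho,\tau}(x))=\frac{\rho^2(1-\tau^2)x}{1-\rho^2\tau^2+\rho\tau(1-\rho^2)x}.$$
In both cases, $\phi_1$ and $\phi_2$ fix $x_*$ with derivatives in $(0,1)$, and their other projective fixed points differ. In the coordinate $y=1/(x-x_*)$ they become
$$\phi_i(y)=y_i+\lambda_i(y-y_i),\qquad\lambda_i>1,\quad y_1\ne y_2.$$
The group $\Gamma$ that they generate is solvable and acts on germs of functions at $y=+\infty$.

Suppose the gap is zero. Let $E$ be the span of the germs of $1$ and the coordinates of $F$. Composition with $\phi_i$ maps $E$ into itself. In case (b), this uses that the intermediate state lies in $\mathbb B_r$ for $x$ near zero, because $\tau<r$. Composition is injective on germs and $\dim E\le m+1$, so it is bijective on $E$. Thus $\Gamma$ acts linearly on $E$.

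The Lie–Kolchin–Mal'cev theorem says that a solvable subgroup of $GL_d(\mathbb C)$ has a finite-index subgroup that is triangular in some basis (Wehrfritz, 1973, Chapter 3). For some $p\ge1$, both $\phi_1^p$ and $\phi_2^p$ therefore act triangularly, and their commutator acts unipotently. The commutator is a translation. It is nontrivial because $y_1\ne y_2$. Replacing it by its inverse if necessary, write it as $y\mapsto y+c$ with $c>0$.

Unipotence means that the $(m+1)$st finite difference of $F$ with increment $c$ vanishes for all large $y$. For such $y$, the sequence $j\mapsto F(y+jc)$, $j\ge0$, is polynomial. It is bounded, hence constant. This contradicts injectivity.

For a single step, let $x_*\in(-1,1)$ be its scalar fixed point and put
$$h=\begin{pmatrix}I&-x_*uk^\top\\ \rho x_*ku^\top&I\end{pmatrix}.$$
On the plane of $u$ and $k$, this matrix sends the two fixed points to $0$ and $\infty$. It is the identity on the complement. It therefore conjugates the step matrix $g\operatorname{diag}(\rho I_V,I_K)$ to a block diagonal matrix, whose action is linear. Since $|\rho x_*|<1$, the encoding $X\mapsto h\cdot X$ is continuous and injective on $\mathbb B$. □

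# C The approximation rate

In this appendix, constants depend only on the fixed parameters of Proposition 3. Put
$$h_d=\sum_{j=1}^d\binom{j+V-1}{V-1}\binom{j+K-1}{K-1}=\Theta(d^{N-1}).$$
For any block matrix with $M_{22}$ invertible, direct subtraction gives
$$M\cdot X=M\cdot0+P\,\mathcal K(X,Y)\,M_{22}^{-1},\qquad P=M_{11}-M_{12}M_{22}^{-1}M_{21},\quad Y=M^\top\cdot0.\tag{7}$$

## C.1 Upper bounds

**A small polynomial space.** Let $\mathcal H_0$ be the constants. For $j\ge1$, let $\mathcal H_j$ be the real span of the entries of $X\mapsto X(Y^\top X)^{j-1}$, over all real $Y$. Put $\mathcal H=\bigoplus_{j\le d}\mathcal H_j$.

These generators are, up to sign, the Taylor terms of $\mathcal K(\cdot,Y)$. Cramer's rule and the symmetric-power form of MacMahon's identity give
$$\mathcal K(X,Y)=X\operatorname{adj}(I+Y^\top X)\sum_{l\ge0}(-1)^l\operatorname{tr}\big(\operatorname{Sym}^l(Y^\top)\operatorname{Sym}^l(X)\big).$$
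The factor before the sum has degree at most $K$ in $X$. The matrices $\operatorname{Sym}^l(X)$ with $l\le d$ have $1+h_d$ entries in total. Therefore
$$\dim\mathcal H\le\binom{n+K}{K}(1+h_d)=O(d^{N-1}).\tag{8}$$

**Invariance.** We claim that, for $f\in\mathcal H_j$ and any step $s$, the degree-$i$ Taylor term of $f\circ s$ lies in $\mathcal H_i$. Right multiplication preserves each $\mathcal H_i$, since $XA(Y^\top XA)^{i-1}=X(AY^\top X)^{i-1}A$. It remains to treat a pure write $g$.

A generator $f$ of $\mathcal H_j$ is the coefficient of $\zeta^{j-1}$ in an entry of $\mathcal K(X,-\zeta Y)$. For small $\zeta$, the map $\mathcal K(g\cdot X,-\zeta Y)$ has the form (7). The degree-$i$ terms of its entries are thus analytic functions of $\zeta$ with values in the finite-dimensional space $\mathcal H_i$. Their coefficients in $\zeta$ lie in $\mathcal H_i$, which proves the claim.

Let $T_sf$ be the Taylor polynomial of $f\circ s$ of degree $d$. We have shown that $T_s$ is a linear operator on $\mathcal H$.

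**Truncation.** Pure writes are holomorphic automorphisms of the complex spectral ball $\mathbb B_{\mathbb C}$. Put $[f]=\sup|f(X)-f(X')|$ over that ball. If $\|A\|\le\rho$, then $f(s(X))=\varphi(\rho X)$ with $\varphi$ holomorphic on $\mathbb B_{\mathbb C}$ and $[\varphi]\le[f]$.

As in the Landau–Toeplitz diameter theorem, Schwarz's lemma applied to $\zeta\mapsto\varphi(\zeta X)-\varphi(\zeta X')$ gives $[f\circ s]\le\rho[f]$. Cauchy's estimate bounds the degree-$j$ term of $f\circ s$ by $\rho^j[f]$ for $j\ge1$. With $\gamma=\rho^{d+1}/(1-\rho)$, we obtain
$$\sup_{\mathbb B_{\mathbb C}}|T_sf-f\circ s|\le\gamma[f],\qquad[T_sf]\le(\rho+2\gamma)[f].\tag{9}$$

**Sequences of any length.** Use the state space $\mathcal H^*$, with updates $\Psi_sz=z\circ T_s$ and initial state $z_0(f)=f(0)$. Read the state by applying it to the entries of $X$.

Fix such an entry $f$, so that $[f]\le2$. Put $f_j=T_{s_{j+1}}\cdots T_{s_L}f$ and $X_j=s_j\cdots s_1(0)$. The read is $f_0(0)$, and the target is $f_L(X_L)$. By (9),
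$$|f_{j-1}(X_{j-1})-f_j(X_j)|\le2\gamma(\rho+2\gamma)^{L-j}.$$
For large $d$, the sum is at most $2\gamma/(1-\rho-2\gamma)=O(\rho^d)$, uniformly in $L$.

**Normalization.** Give $\mathcal H$ the $L^2$ norm of the uniform probability measure on $\rho^{-1/2}\mathbb B_{\mathbb C}$. Interior estimates for holomorphic functions bound both the supremum and the Lipschitz constant of $f$ on $\mathbb B_{\mathbb C}$ by $C_0\|f\|$, independently of $d$.

Every step maps the larger ball into $\mathbb B_{\mathbb C}$, and Taylor truncation is an orthogonal projection. Hence $\|T_s\|\le C_0$. Define $F(X)\in\mathcal H^*$ by $F(X)(f)=\rho^{-1/2}f(X)$. For unit vectors $a,b$, the function $a^\top Xb$ has norm at most $\rho^{-1/2}$. Thus (3) holds with $\Lambda_0=\rho^{-1/2}C_0$, and (9) bounds the error in (1) by $2\Lambda_0\gamma$.

By (8), we can take $d$ of order $m^{1/(N-1)}$ and pad the state with zeros. Both upper bounds follow.

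## C.2 A lower bound for function spaces

Shrink $t_0$ so that the coordinate steps with decay $\rho$ and $|t|\le t_0$ map $\mathbb B_r$ into itself. For $\theta\in[-t_0,t_0]^n$, let $w_\theta$ apply the $n$ coordinate steps in a fixed order, with strengths $\theta_j$. Let $\bar w_\theta$ apply them in the reverse order.

We have $w_0(X)=\rho^nX$. The derivative of $\theta\mapsto w_\theta(0)$ at zero is diagonal, with powers of $\rho$ as entries. Thus the points $w_\theta(0)$ cover a neighborhood of zero.

**Lemma 6.** *Fix $0<r'\le r$. There is $C$ with the following property for every $d\ge1$. If a space $E$ of real functions on $\mathbb B_{r'}$ contains the constants and has $\dim E<h_d$, then some entry of some $\bar w_\theta$ has uniform distance at least $e^{-Cd}$ from $E$.*

*Proof.* Suppose all these distances are less than $\omega$. With $\Delta=\operatorname{diag}(\rho I_V,I_K)$, the matrix of $\bar w_\theta$ is $M=g_1\Delta\cdots g_n\Delta$. The $g_j$ are symmetric, so $M^\top\cdot0=\rho\,w_\theta(0)$. The factors $P^{-1}$ and $M_{22}$ in (7) are bounded by compactness. Hence, for every $Y$ in a fixed neighborhood of zero, some $e_Y\in E$ lies within $C_1\omega$ of $X\mapsto\operatorname{tr}(Y^\top\mathcal K(X,Y))$.

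Take $X=\eta pq^\top$ and $Y=\eta ab^\top$, with $(p,q),(a,b)\in[-1,1]^N$ and a small $\eta\in(0,1)$. The trace equals $\sigma/(1+\sigma)$, where $\sigma=\eta^2(a^\top p)(b^\top q)$. If $n\eta^2\le1/2$, then
$$\Big|e_Y(X)-\sum_{j=1}^{2d}(-1)^{j-1}\sigma^j\Big|\le C_1\omega+(n\eta^2)^{2d}.\tag{10}$$

Consider Lagrange interpolation on the grid $\{-1,-1+1/d,\dots,1\}^N$. In one variable, the absolute coefficients of each Lagrange polynomial sum to at most $(2d)^{2d}/(d!)^2\le(2e)^{2d}$. Each coefficient of the interpolant is therefore a linear functional of the grid values with norm at most $C_2^d$, where $C_2$ depends only on $N$.

Apply to (10) the functionals for $p^\alpha q^\beta$ and for $a^{\alpha'}b^{\beta'}$, where $1\le|\alpha|=|\beta|\le d$ and $1\le|\alpha'|=|\beta'|\le d$. This gives two $h_d\times h_d$ matrices. The matrix from $e_Y(X)$ has rank at most $\dim E$, so it is singular. The matrix from the polynomial is diagonal, with entries $\pm\eta^{2j}\binom j\alpha\binom j\beta$ for $j=|\alpha|$. Its least singular value is at least $\eta^{2d}$.

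The norm of the difference of these matrices is therefore at least $\eta^{2d}$. Choose $C_3$, independent of $\eta$ and $d$, with $h_dC_2^{2d}\le C_3^d$. Then
$$\eta^{2d}\le C_3^d\big(C_1\omega+(n\eta^2)^{2d}\big).$$
Fix $\eta$ small enough that also $C_3n^2\eta^2\le1/2$. It follows that $\omega\ge(\eta^2/C_3)^d/(2C_1)$. □

Below, $d$ is the least integer with $h_d>m+1$, so $d=O(m^{1/(N-1)})$.

**Lower bound for $\varepsilon_m$.** Choose $r'$ so that each $X\in\mathbb B_{r'}$ equals $w_{\theta(X)}(0)$ for some $\theta(X)$. Given an affine recurrence, let $z(X)$ be its state after that word. Let $E$ be spanned by $1$ and the coordinates of $z$. After the further word $\bar w_\theta$, every entry of the read is a function of $X$ in $E$, while the true state is $\bar w_\theta(X)$. Lemma 6 gives $\varepsilon_m\ge e^{-Cd}$.

## C.3 Lower bound for arbitrary normalized encodings

Let $F$ satisfy (3), and let $\Lambda$-Lipschitz affine maps achieve error at most $\delta$. Translate the encoding so that $F(0)=0$. Let $E$ be the span of $1$ and the coordinates of $F$ on $\mathbb B_r$. The ball is invariant under our coordinate steps. For every word $w$ of length $L$ in these steps and every unit $\xi\in\mathbb R^m$, telescoping gives
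$$\operatorname{dist}(\xi^\top F\circ w,\,E)\le L\Lambda^L\delta\le(2\Lambda)^L\delta.\tag{11}$$
All neighborhoods and constants below are independent of $F$ and $m$.

**Smoothing.** We average over writes, as in Gårding's construction of smooth vectors. The inverse function theorem gives an open neighborhood $\Omega\subset(-t_0,t_0)^n$ of zero and $0<\eta<r/2$ with two properties. The map $(\theta,X)\mapsto(w_\theta(X),X)$ is a diffeomorphism from $\Omega\times\operatorname{int}\mathbb B_{2\eta}$ onto its image. The points $w_\theta(0)$ with $\theta\in\Omega$ cover $\mathbb B_\eta$.

For $\|Z\|=1$, define a vector field on $\mathbb B_\eta$ by $v_Z(w_\phi(0))=Dw_\phi(0)Z$, with $\phi\in\Omega$. It has $v_Z(0)=\rho^nZ$. For a fixed small $T>0$, independent of $Z$, its integral curve $\chi$ from zero stays in $\mathbb B_{\eta/2}$ on $[0,T]$ and satisfies $\|\chi(T)\|\ge\rho^nT/2$.

For a smooth probability density $\psi$ with compact support in $\Omega$, put
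$$\widetilde F(X)=\int\psi(\theta)F(w_\theta(X))\,d\theta.$$
By the upper bound in (3), we can fix $\psi$ so concentrated near zero that
$$\|\widetilde F(X)-F(\rho^nX)\|_2\le\rho^{2n}T/8\qquad(X\in\mathbb B_\eta).$$
The substitution $X'=w_\theta(X)$ expresses $\widetilde F$ as the integral of $F$ against a fixed smooth kernel. Since $\|F\|_2\le\Lambda$ on $\mathbb B_r$, the first two derivatives of $\widetilde F$ are uniformly bounded on $\mathbb B_\eta$.

**Derivatives in every direction.** The lower bound in (3) gives
$$\|\widetilde F(\chi(T))-\widetilde F(0)\|_2\ge\rho^{2n}T/4.$$
At some point $w_\phi(0)$ of the curve, the derivative of $\widetilde F\circ\chi$ therefore has norm at least $c_0=\rho^{2n}/4$. For a suitable unit $\xi$, the function $\varphi_Z=\xi^\top\widetilde F\circ w_\phi$ satisfies $D\varphi_Z(0)Z\ge c_0$.

Such a function exists for every unit $Z$. By separation, the closed convex hull of the functionals $D\varphi_Z(0)$ contains the ball of radius $c_0$ in the dual norm. In particular, it contains $c_0$ times each entry functional.

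**Differentiating by decay.** The $\varphi_Z$ have uniformly bounded second derivatives on a fixed neighborhood of zero. For $L\ge L_0$, Taylor's formula gives, uniformly in $Z$, $\theta$ and $X\in\mathbb B_r$,
$$D\varphi_Z(0)\,\bar w_\theta(X)=\rho^{-L}\big(\varphi_Z(\rho^L\bar w_\theta(X))-\varphi_Z(0)\big)+O(\rho^L).$$
Multiplication by $\rho^L$ consists of $L$ steps of strength zero. Hence $X\mapsto\varphi_Z(\rho^L\bar w_\theta(X))$ is an average of functions $\xi^\top F\circ w$ over words of length $L+3n$.

Distance to $E$ is a continuous seminorm on $C(\mathbb B_r)$, so bounds on it pass to averages and closed convex hulls. By (11), every entry $f$ of every $\bar w_\theta$ satisfies
$$c_0\operatorname{dist}(f,E)\le\rho^{-L}(2\Lambda)^{L+3n}\delta+C'\rho^L.$$
For some such $f$, Lemma 6 bounds the left side below by $c_0e^{-Cd}$. Choose $L=O(d)$, with $L\ge L_0$, so that $C'\rho^L\le c_0e^{-Cd}/2$. Then $\delta\ge e^{-C''d}$. Since $d=O(m^{1/(N-1)})$, this completes the proof of Proposition 3. □
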